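\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\Bbar}{\bar B_{\vect x\to\vect y}(f)}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Bounds on the Approximation Power\\
of Feedforward Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Mehrabi, Tchamkerten and Yousefi, which ties the depth and
width of a piecewise linear network to its approximation error, is given a short
self-contained proof. The constants are unchanged, and discontinuous activations
and connections between arbitrary layers are covered. First, the number of break
points is bounded by eliminating the first hidden layer and applying the same
bound to what remains. Second, the length of each linear piece is bounded by one
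second difference. A sharper form of their Laplacian bound follows.
\end{abstract}

\section{Introduction}

Feedforward networks approximate every continuous function on a compact set once
they are large enough \cite{HSW}, which raises the question of how large they
must be. For piecewise linear activations, such as the rectified linear unit
(ReLU), lower bounds come from two opposing facts. A small network has few linear
pieces along a segment, whereas a good approximation of a curved function needs
many \cite{Tel,LS,Yar}.

Mehrabi, Tchamkerten and Yousefi \cite[Theorem~1]{MTY} made both facts
quantitative for arbitrary acyclic networks with possibly discontinuous
activations. Most of their effort goes into the count of pieces, for which they
develop a calculus of state transitions of sets of units, building on \cite{Rag}.

In this paper we prove their theorem without that calculus. On an interval where
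the first hidden layer is affine, this layer can be replaced by direct connections
from the input. Since such connections are allowed, the result is a network of the
same kind with one layer fewer, and the bound serves as its own induction
hypothesis. The proof also sharpens the second lower bound of \cite{MTY}.

Section~\ref{prelim} fixes the notation and Section~\ref{main} states the results.
Section~\ref{comparison} compares the argument with earlier ones and credits its
ingredients. The proofs are in Section~\ref{analysis}.

\section{Preliminaries}\label{prelim}

Let $\mathcal R\subset\mathbb R^n$ be compact and convex. We write
$\sigma\in\Sigma_t$ if $\mathbb R$ can be partitioned into $t$ intervals on each
of which $\sigma$ is affine. Continuity is not required. The finite endpoints of
these intervals, at most $t-1$ in number, are the \emph{thresholds} of $\sigma$.

\begin{definition}[Network, depth and width]\label{net}
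A network $f\in\mathbb F_\sigma$ has $d$ hidden layers, of sizes
$\omega_1,\dots,\omega_d$. Each hidden unit applies $\sigma$ to an affine function
of the input and of the outputs of all earlier layers. The value of $f$ is an
affine function of the input and of all hidden outputs. Any coefficient may be
zero. The depth is $d_f=d$ and, for $d\ge1$, the width is
$\omega_f=(\omega_1+\dots+\omega_d)/d$.
\end{definition}

Every acyclic network has this form: put a unit in layer $i$ if the longest path
from the input to it has length $i$. With this layering, $d_f$ and $\omega_f$ are
the depth and width of \cite{MTY}.

\begin{definition}[$\varepsilon$-approximation]
For $\varepsilon>0$, we call $f$ an $\varepsilon$-approximation of
$g:\mathcal R\to\mathbb R$ if $|f-g|\le\varepsilon$ on $\mathcal R$.
\end{definition}

\begin{definition}[Break point]
For $\vect x,\vect y\in\mathcal R$, a break point is a value $\alpha\in(0,1)$ at
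which $\alpha\mapsto f((1-\alpha)\vect x+\alpha\vect y)$ is not differentiable.
The number of break points plus one is denoted by $\Bbar$.
\end{definition}

\section{Main Results}\label{main}

Let $C^2(\mathcal R)$ be the set of functions on $\mathcal R$ with continuous
second partial derivatives in its interior. For such a function $g$, let
$\lambda_1(\alpha)$ and $\lambda_2(\alpha)$ be the largest and smallest
eigenvalues of $\nabla^2g((1-\alpha)\vect x+\alpha\vect y)$, and
set\footnote{As in \cite{MTY}, the definition of $\Psi$ presupposes that $g$ is
twice differentiable at the points of the segment. We use this only on the open
segment, where it is automatic unless the whole segment lies in the boundary of
$\mathcal R$.}
\[
\Psi(g,\vect x,\vect y)=\sqrt{\inf_{0\le\alpha\le1}\psi(\alpha)},
\qquad
\psi=\begin{cases}
\min\{|\lambda_1|,|\lambda_2|\}&\text{if }\lambda_1\lambda_2>0,\\
0&\text{otherwise.}
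\end{cases}
\]
The first result is Theorem~1 of \cite{MTY}.

\begin{theorem}\label{thm1}
Suppose that $\sigma\in\Sigma_t$ and that $f\in\mathbb F_\sigma$ is an
$\varepsilon$-approximation of $g\in C^2(\mathcal R)$. For all
$\vect x,\vect y\in\mathcal R$,
\begin{align}
\big((t-1)\omega_f+1\big)^{d_f}&\ge\Bbar\label{count}\\
&\ge\frac{\|\vect x-\vect y\|_2}{4\sqrt\varepsilon}\,
\Psi(g,\vect x,\vect y).\label{error}
\end{align}
\end{theorem}

The second result implies Theorem~2 of \cite{MTY}, which subtracts
$\delta n^{3/2}$ in place of $\delta$ and requires $\delta$ to bound the mixed
third derivatives as well.

\begin{theorem}\label{thm2}
Suppose that $\mathcal R=[0,1]^n$, that $\sigma\in\Sigma_t$, and that
$f\in\mathbb F_\sigma$ is an $\varepsilon$-approximation of a function $g$ with
$|\partial_k^3g|\le\delta$ on $\mathcal R$ for $k=1,\dots,n$. Then, with
$\Delta g=\sum_k\partial_k^2g$ and $a^+=\max\{a,0\}$,
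\[
\big((t-1)\omega_f+1\big)^{d_f}\ge
\sqrt{\frac{\big(n^{-1}\sup_{\mathcal R}|\Delta g|-\delta\big)^+}
{16\varepsilon}}.
\]
\end{theorem}

For the example $g=10x_1^2+x_1^2x_2^2+10x_2^2$ of \cite{MTY}, we may take
$\delta=0$. The right-hand side then exceeds $1.17/\sqrt\varepsilon$, against
about $0.82/\sqrt\varepsilon$ for their Laplacian bound.

\section{Comparison with Previous Works}\label{comparison}

We begin with \eqref{count}. The only earlier proof known to us in this generality
is that of \cite{MTY}. It introduces intermediate sets, states and transitions,
and uses six lemmas about them (Lemmas~2--7 there). It then solves a recursion and
estimates the resulting symmetric polynomials term by term. Here all of this is
replaced by the one-paragraph proof of Proposition~\ref{prop1} and the inequality
of arithmetic and geometric means.

Other counts are known in special cases; see Table~\ref{table}. For ReLU networks
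with scalar input and connections between neighbouring layers only, the product
$\prod_i(\omega_i+1)$ is due to Chen \cite[Theorem~1]{Chen}. It is also a case of
the bound of Serra et al.\ \cite{STR}. Qi et al.\ \cite[Theorem~5]{Qi} count
pieces along a segment for the same architectures with any continuous piecewise
linear activation. Telgarsky \cite{Tel} allows discontinuities and Yarotsky
\cite[Lemma~4]{Yar} allows connections that skip layers, but both obtain larger
bounds.

\begin{table}[ht]
\centering\small
\caption{Comparison of arguments that count linear pieces}\label{table}
\medskip
\begin{tabular}{llll}
\toprule
&Activation&Skips allowed&Tracked in the induction\\
\midrule
\cite{Chen}&ReLU&no&knots of all units in a layer\\
\cite{STR}&ReLU&no&activation regions and their image dimensions\\
\cite{Qi}&continuous&no&affine pieces entering each layer\\
\cite{MTY}&all of $\Sigma_t$&yes&state transitions of sets of units\\
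This paper&all of $\Sigma_t$&yes&pieces of the output only\\
\bottomrule
\end{tabular}
\end{table}

We share with these works the observation that a unit with an affine argument
creates at most $t-1$ break points. The layer-by-layer count of \cite{Chen,Qi}
could be extended to give \eqref{count}, by carrying along a partition on whose
cells every unit of every earlier layer is affine. Eliminating the first layer
produces the same cuts without this stronger hypothesis. Our saving over such an
extension is this piece of bookkeeping, and is much smaller than the saving over
\cite{MTY}. Because we delete the cut points and work on open intervals, jumps
need no separate treatment, and the question of open and closed endpoints that
arises in \cite{Tel} disappears.

Collapsing a first layer on a set where it is affine is itself a known device.
Safran \cite{Saf} uses it in lower bounds for the maximum function, and the
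recurrence of \cite{STR} also starts from the first layer.

For \eqref{error}, the proof in \cite{MTY} compares $g$ with a chord on each
piece, locates a parallel tangent, and balances two Taylor expansions around the
point of tangency. We work at the midpoint of the piece instead, following
Yarotsky \cite[Section~4.4]{Yar}; see also \cite[Theorem~11]{LS}. The resulting
estimate, Proposition~\ref{prop2}, is classical. Written as a second difference,
it treats the convex and concave cases together.

\section{Analysis}\label{analysis}

Proposition~\ref{prop1} bounds the number of pieces and Proposition~\ref{prop2}
bounds their length. To \emph{cut} an open interval is to delete finitely many of
its points. The open intervals that remain are the \emph{pieces}.

\begin{proposition}\label{prop1}
Let $F\in\mathbb F_\sigma$, $\sigma\in\Sigma_t$, have one real input $s$ and
layers of sizes $\omega_1,\dots,\omega_d$. Every open interval can be cut into at
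most $\prod_{i=1}^d\big((t-1)\omega_i+1\big)$ pieces on each of which $F$ is
affine.
\end{proposition}

\begin{proof}
We induct on $d$. If $d=0$, then $F$ is affine. Otherwise each unit of the first
layer has the form $\sigma(as+b)$. For each such unit with $a\ne0$, cut wherever
$as+b$ is a threshold. This leaves at most $(t-1)\omega_1+1$ pieces, and on each
of them every unit of the first layer is an affine function of $s$. Substituting
these affine functions into the later layers and the output shows that, on this
piece, $F$ agrees with a network with layers of sizes $\omega_2,\dots,\omega_d$.
Apply the induction hypothesis to each piece.
\end{proof}

\begin{proposition}\label{prop2}
Let $e$ be twice differentiable on an open interval of finite length $\ell$, with
$|e|\le\varepsilon$ and $|e''|\ge\kappa\ge0$. Then
$\ell\sqrt\kappa\le4\sqrt\varepsilon$.
\end{proposition}

\begin{proof}
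Let $m$ be the midpoint and let $0<r<\ell/2$. Cauchy's mean value theorem,
followed by the ordinary one, gives $\rho\in(0,r)$ and $\xi\in(m-\rho,m+\rho)$
with
\[
\frac{e(m+r)-2e(m)+e(m-r)}{r^2}
=\frac{e'(m+\rho)-e'(m-\rho)}{2\rho}=e''(\xi).
\]
Hence $\kappa r^2\le4\varepsilon$. Let $r\to\ell/2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm1}}

The case $\vect x=\vect y$ is trivial. Otherwise put
$L=\|\vect y-\vect x\|_2$ and $\vect v=(\vect y-\vect x)/L$, and let
\[
F(s)=f(\vect x+s\vect v),\qquad G(s)=g(\vect x+s\vect v),\qquad 0<s<L.
\]
Then $F$ is a network with the same layer sizes as $f$, so
Proposition~\ref{prop1} applies to it. Cut $(0,L)$ into as few pieces as possible
on which $F$ is affine. The cuts are exactly the points where $F$ is not
differentiable, since two affine pieces that join differentiably could be merged.
So there are $\Bbar$ pieces, and the inequality of arithmetic and geometric means
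gives \eqref{count}:
\[
\Bbar\le\prod_{i=1}^{d_f}\big((t-1)\omega_i+1\big)
\le\big((t-1)\omega_f+1\big)^{d_f}.
\]
On each piece, $e=G-F$ satisfies $|e|\le\varepsilon$ and $e''=G''$. Summing
Proposition~\ref{prop2} over the pieces gives
\begin{equation}\label{sum}
L\sqrt\kappa\le4\sqrt\varepsilon\,\Bbar,
\qquad\text{where }\kappa=\inf_{(0,L)}|G''|.
\end{equation}
Finally, $G''(s)=\vect v^{T}\nabla^2g(\vect x+s\vect v)\,\vect v$ lies between
$\lambda_2(s/L)$ and $\lambda_1(s/L)$, so $|G''(s)|\ge\psi(s/L)$. Thus
$\sqrt\kappa\ge\Psi(g,\vect x,\vect y)$, and \eqref{error} follows.\qed

\subsection*{Proof of Theorem~\ref{thm2}}

Given $\vect z\in[0,1]^n$, choose $k$ with
$|\partial_k^2g(\vect z)|\ge|\Delta g(\vect z)|/n$. Let $[\vect x,\vect y]$ be the
segment that crosses the cube through $\vect z$, parallel to the $k$th axis. Then
$L=1$, $G''=\partial_k^2g$ along the segment, and $|G'''|\le\delta$. By the mean
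value theorem, $\kappa\ge(|\Delta g(\vect z)|/n-\delta)^+$. The derivation of
\eqref{count} and \eqref{sum} used no smoothness of $g$ beyond the existence of
$G''$. Combine these two inequalities and take the supremum over $\vect z$.\qed

\end{document}
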